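# The Threshold for Polynomial Runtime of the 1-ANT on OneMax

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 1-ANT is a basic ant colony optimization algorithm whose behavior is governed by an evaporation factor $\rho\in(0,1]$. Neumann and Witt showed that it optimizes the function OneMax on $n$ bits with high probability in time $O(n^2)$ if $\rho=\Omega(n^{-1+\epsilon})$, but needs time $2^{\Omega(n^{\epsilon/3})}$ if $\rho=O(n^{-1-\epsilon})$. We prove that, for every $\rho$, the expected optimization time is $O(n\log n+ne^{c/(n\rho)})$, where $c$ is an absolute constant. Together with lower bounds, this shows that the expected time is polynomial if and only if $\rho=\Omega(1/(n\log n))$, and that it is $\Theta(n\log n)$ if $\rho\ge c/(n\ln\ln n)$. Below the threshold we also find the constant in the exponent: if $\rho=o(1/(n\log n))$ and $\rho=\omega(1/n^2)$, the optimization time is $e^{(1\pm o(1))/(4n\rho)}$ with probability $1-o(1)$.

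## 1 Introduction

One purpose of the runtime analysis of randomized search heuristics is to tell which parameter settings make a heuristic efficient. In Ant Colony Optimization (ACO), solutions are sampled according to pheromone values, and an evaporation factor $\rho$ decides how strongly a good solution changes these values (see Dorigo and Stützle, 2004). It is natural to ask how small $\rho$ may be before even the easiest problems become intractable.

Neumann and Witt (2006) studied this question for an algorithm called 1-ANT, which updates the pheromones only when a new solution is at least as good as all earlier ones. For $\rho\ge(n-2)/(3n-2)$ it coincides with the (1+1) EA, and so it optimizes OneMax in expected time $O(n\log n)$. Their main result is a phase transition on OneMax. With high probability, the optimization time is $O(n^2)$ if $\rho=\Omega(n^{-1+\epsilon})$ and $2^{\Omega(n^{\epsilon/3})}$ if $\rho=O(n^{-1-\epsilon})$. Doerr and Johannsen (2007) simplified the pheromone model and refined the lower bound, which is superpolynomial already for $\rho=o(1/(n\log n))$. To our knowledge, no matching upper bound has been proved, and no polynomial bound was known even for $\rho=1/n$.

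Neighboring settings are better understood. Doerr, Neumann, Sudholt and Witt (2011) located a transition of the 1-ANT around $\rho=1/(n\log n)$ for LeadingOnes and BinVal. On these functions the leading ones of the best solution are never lost, whereas on OneMax any bit may be lost again. Kötzing, Neumann, Sudholt and Wagner (2011) proved a bound on OneMax that is linear in the inverse update strength for MAX-MIN ant systems. Those algorithms reinforce the best solution in every iteration, so their pheromones catch up with it even when nothing is accepted. The 1-ANT has no such mechanism.

We show that the optimization time $T$ of the 1-ANT on OneMax satisfies

$$E(T)=O\big(n\log n+n\,e^{c/(n\rho)}\big)\qquad\text{for all }\rho\in(0,1],$$

with an absolute constant $c$. This supplies the missing half of the phase transition: $E(T)$ is polynomial if and only if $\rho=\Omega(1/(n\log n))$. We also prove $E(T)=\Omega(n\log n)$ for all $\rho$, so that $E(T)=\Theta(n\log n)$ for $\rho\ge c/(n\ln\ln n)$. If $\rho=o(1/(n\log n))$ and $\rho=\omega(1/n^2)$, we show that

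$$T=e^{(1\pm o(1))/(4n\rho)}\qquad\text{with probability }1-o(1).$$

For $\rho=n^{-1-\epsilon}$ with $0<\epsilon<1$, the true exponent is therefore $(1/4\pm o(1))n^{\epsilon}$.

Neumann and Witt track the gap between the best value found and the expected value of the next solution. Our exponential lower bound sharpens their argument. For upper bounds the gap is an inconvenient measure, because the cost of bridging it depends on a variance that changes greatly during a run. We track instead the exponent in the optimal Chernoff bound on the acceptance probability. Up to a small additive term, every update shrinks this exponent by a fixed factor, whichever solution is accepted. Improvements increase it by amounts with an exponential tail. Both facts hold for all pheromone values, so the upper bounds need no control of individual bits.

Section 2 recalls the algorithm, and Section 3 establishes the properties of the Chernoff exponent. Section 4 contains the lower and upper bounds on the runtime and is followed by conclusions. The required estimates for sums of Poisson trials are proved in an appendix.

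## 2 The Algorithm

Let $n\ge3$ and write $|x|=\text{OneMax}(x)=x_1+\dots+x_n$ for $x\in\{0,1\}^n$. In the construction graph of Neumann and Witt, an ant chooses a 1-edge or a 0-edge for each bit. The pheromone values of the two edges start equal and always sum to $1/(2n)$. When a solution $x$ is accepted, the value $\tau_i$ on the $i$-th 1-edge becomes $((1-\rho)\tau_i+\rho x_i)/(1-\rho+2n\rho)$, restricted to $[\frac1{2n^2},\frac{n-1}{2n^2}]$.

Following Doerr and Johannsen (2007), we work with the probabilities $p_i=2n\tau_i$ and the rate

$$r:=\frac{2n\rho}{1-\rho+2n\rho}\in(0,1],\qquad\text{so that}\qquad \frac1r=1+\frac{1-\rho}{2n\rho}.\tag{1}$$

Much of the later literature writes $\rho$ for this rate. Let $P_p$ be the distribution with independent bits and $P_p(x_i=1)=p_i$.

**Algorithm 1 (1-ANT on OneMax)**

1.) Set $p_i:=1/2$ for all $i$, and $k:=0$.

2.) Construct $x$ according to $P_p$.

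3.) If $|x|\ge k$, accept $x$: set $k:=|x|$ and replace each $p_i$ by the point of $[1/n,1-1/n]$ nearest to $\bar p_i:=(1-r)p_i+rx_i$.

4.) Go to 2.).

Note that enforcing the borders moves each $\bar p_i$ by at most $r/n$. The optimization time $T$ counts the constructed solutions up to and including the first optimal one.

Since rejected solutions change nothing, we index the process by acceptances. Let $(p^{(t)},k_t)$ be the state after $t$ of them, let $z_t=n-k_t$, and let $N$ be the first $t$ with $k_t=n$. Writing $X=|x|$, we define

$$\alpha_t=P_{p^{(t)}}(X\ge k_t),\qquad \pi_t=P_{p^{(t)}}(X>k_t\mid X\ge k_t).$$

The next accepted solution has distribution $P_{p^{(t)}}(\,\cdot\mid X\ge k_t)$, and the expected waiting time for it is $1/\alpha_t$. Hence $E(T)=E\sum_{t<N}1/\alpha_t$. Each value of $z_t$ is left at most once, so every function $h\ge0$ satisfies

$$E\sum_{t<N}\pi_t\,h(z_t)\le\sum_{z=1}^n h(z).\tag{2}$$

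We write $E_t$ for the expectation given the first $t$ accepted solutions.

## 3 1-ANT and the Chernoff Exponent

We use the classical exponential change of measure. For $p\in(0,1)^n$ and $u\ge0$, put

$$Z_i(u)=1-p_i+p_ie^u,\qquad \Lambda(u)=\sum_i\ln Z_i(u),\qquad q_i(u)=\frac{p_ie^u}{Z_i(u)},\qquad Q_u=P_{q(u)}.$$

Under $Q_u$, the variable $X$ has mean $\Lambda'(u)$ and variance $V(u):=\Lambda''(u)$. Let $\mu=\Lambda'(0)=\sum_ip_i$. The logarithmic derivatives of $q_i$, $1-q_i$ and $V$ lie in $[-1,1]$. Thus each of these functions changes by a factor of at most $e^h$ on an interval of length $h$. We use this without further mention.

The *Chernoff exponent* of $k\in\{0,\dots,n\}$ is

$$I(p,k)=\sup_{u\ge0}\,\big(uk-\Lambda(u)\big).$$

It is non-decreasing in $k$, vanishes for $k\le\mu$, and equals $-\sum_i\ln p_i$ for $k=n$. If $\mu<k<n$, the supremum is attained at the unique $\theta>0$ with $\Lambda'(\theta)=k$, which we call the *tilt* of $k$. In this case,

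$$I(p,k)=\int_0^\theta uV(u)\,du\qquad\text{and}\qquad P_p(x)=e^{-I(p,k)-\theta(|x|-k)}\,Q_\theta(x).\tag{3}$$

The first lemma is proved in Appendix A. It is important that its constant depends on neither $n$ nor $p$.

**Lemma 1** *There is an absolute constant $C$ such that the following holds for all $p\in(0,1)^n$, $k\in\{0,\dots,n\}$ and $u\ge0$, where $I=I(p,k)$.*

*(a) $e^{-I}/(C\sqrt{1+I})\le P_p(X\ge k)\le e^{-I}$.*

*(b) $P_p\big(I(p,X)\ge I+u\mid X\ge k\big)\le C(1+u)e^{-u}$.*

*(c) For integers $0\le j<n$, the ratio $P_p(X=j+1)/P_p(X=j)$ is at least $e^{-u}$ if $j+1\le\Lambda'(u)$, and at most $e^{-u}$ if $j\ge\Lambda'(u)$.*

The lower pheromone border guarantees that strict improvements are not too rare. The counting argument for part (a) below also appears in Kötzing et al. (2011).

**Lemma 2** *Let $p\in[1/n,1-1/n]^n$, $0\le k<n$ and $z=n-k$. Then*

*(a) $P_p(X>k\mid X\ge k)\ge1/n^2$;*

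*(b) $P_p(X>k)=\Omega\big((z/n)\,e^{-3I(p,k)}\big)$.*

**Proof:** (a) Turning a zero into a one multiplies the probability of a string by at least $1/(n-1)$. Each string with $k+1$ ones arises in this way from at most $n$ strings. Hence $P_p(X=k+1)\ge P_p(X=k)/(n(n-1))$, which gives the claim.

(b) Let $I=I(p,k)$, $\beta=1/(2n)$ and $\tilde p_i=(p_i-\beta)/(1-\beta)\in[p_i-\beta,p_i]$. We can sample from $P_p$ by sampling from $P_{\tilde p}$ and then turning each zero into a one with probability $\beta$. Therefore

$$P_p(X>k)\ge P_{\tilde p}(X\ge k)\,\big(1-(1-\beta)^z\big)\ge P_{\tilde p}(X\ge k)\cdot\frac z{4n}.$$

By Lemma 1(a), it suffices to show $I(\tilde p,k)\le2I+2$.

Let $d(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. This is the maximum of $ua-\ln(1-b+be^u)$ over all real $u$. Choose $q=p$ if $k\le\mu$, and otherwise $q=q(\theta)$ for the tilt $\theta$ of $k$. Then $\sum_iq_i\ge k$ and $\sum_id(q_i,p_i)=I$. Since $\beta/p_i\le1/2$, we get

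$$I(\tilde p,k)\le\sum_id(q_i,\tilde p_i)\le I+\sum_iq_i\ln\frac{p_i}{\tilde p_i}\le I+\sum_i\frac{q_i}{np_i}.$$

Taking $u=1$ in the characterization of $d$ gives $q_i\le d(q_i,p_i)+2p_i$. As $np_i\ge1$, the last sum is at most $I+2$. $\square$

We now come to the central observation. For a solution $x$, define

$$\ell_i(u)=ux_i-\ln Z_i(u),\qquad J(u)=\sum_i\ell_i(u)=u|x|-\Lambda(u).$$

Moreover, let $g(y)=\ln(1-r+re^y)-ry$. This function is convex with $g(0)=g'(0)=0$, and so it is non-negative.

**Lemma 3** *Let $p\in[1/n,1-1/n]^n$, let $x\in\{0,1\}^n$ be arbitrary, and let $p'$ result from updating $p$ with $x$. Then*

$$I(p',|x|)\;\le\;2r+\sup_{u\ge0}\Big((1-r)J(u)-\sum_ig(\ell_i(u))\Big)\;\le\;(1-r)\,I(p,|x|)+2r.$$

**Proof:** Fix $u\ge0$, and define $\bar Z_i$ and $Z_i^*$ like $Z_i$, with $\bar p_i$ and $p_i'$ in place of $p_i$. We have $\bar Z_i=(1-r)Z_i+re^{ux_i}=Z_i\,(1-r+re^{\ell_i})$, and therefore

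$$ux_i-\ln\bar Z_i=(1-r)\ell_i-g(\ell_i).$$

If $p_i'\ge\bar p_i$, then $Z_i^*\ge\bar Z_i$. Otherwise $p_i'=1-1/n$ and $\bar Z_i/Z_i^*\le\bar p_i/p_i'\le1+r/(n-1)$. Summing over $i$ and using $nr/(n-1)\le2r$ proves the first inequality. The second follows from $g\ge0$. $\square$

For a run of the 1-ANT, put

$$I_t=I(p^{(t)},k_t),\qquad \Delta_t=I(p^{(t)},k_{t+1})-I_t\ge0.$$

Then $I_0=0$ and $I_t\le n\ln n$, and $\Delta_t=0$ unless $k_{t+1}>k_t$. Lemma 3 says that

$$I_{t+1}\le(1-r)(I_t+\Delta_t)+2r.\tag{4}$$

Integrating the tail bound of Lemma 1(b) yields

$$E_t\big(e^{\lambda\Delta_t}\big)\le M(\lambda):=1+\frac{2C\lambda}{(1-\lambda)^2}\qquad\text{for }0\le\lambda<1.\tag{5}$$

Finally, Lemma 2(a) and (2) give $E(N)\le n^3$.

## 4 1-ANT on OneMax

By (4) and (5), an acceptance adds at most a constant to $I_t$ on average and then removes an $r$-fraction of it. This suggests that $I_t$ rises to order $1/r$ and no further, so that waiting times reach $e^{\Theta(1/r)}$. We make this precise, beginning with the lower bounds.

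### 4.1 Lower Bounds

As in Neumann and Witt (2006), we show that the best value runs away from the expected value early in the run. To obtain the right constant, we estimate the mean gain of an accepted solution up to a factor arbitrarily close to 1.

**Theorem 4** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. If $1/\delta\le s\le\delta n$ and $r\le1/s$, then*

$$\mathrm{Prob}\big(T\le e^{(1-\epsilon)s/2}\big)\le e^{-\delta s}.$$

**Proof:** Asymptotic notation refers to $\min\{s,n/s\}\to\infty$, and constants may depend on $\epsilon$. Define $H>0$ by $4H^2=(1-\epsilon/2)ns$, so that $H=o(n)$. Let $U=\sum_i(p_i-1/2)^2$. A solution $x$ constructed from $p$ is called *regular* if

$$\big||x|-\mu\big|<H\qquad\text{and}\qquad\sum_i(p_i-1/2)(x_i-p_i)\le\sqrt{sU}.$$

By Hoeffding's inequality, this fails with probability at most $2e^{-2H^2/n}+e^{-2s}$. Hence the first $L=\lfloor e^{(1-\epsilon)s/2}\rfloor$ constructed solutions are all regular with probability at least $1-3e^{-\epsilon s/4}$.

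Call $t$ *good* if the first $t$ accepted solutions are regular. Let $m=\lceil20s/\epsilon\rceil$, and write $U_t,\mu_t$ for the values belonging to $p^{(t)}$. Enforcing the borders does not increase $U$. If $t+1$ is good, we therefore have

$$U_{t+1}\le U_t+2r\sqrt{sU_t}+r^2n\le(1+1/s)U_t+1+n/s^2.$$

Since $U_0=0$, every good $t\le m$ satisfies $U_t=O(s+n/s)=o(n)$. For such $t$,

$$\mu_t\le n/2+\sqrt{nU_t}=n/2+o(n)\qquad\text{and}\qquad V(0)=n/4-U_t=(1-o(1))n/4.\tag{6}$$

In particular, a regular solution constructed from $p^{(t)}$ is not optimal. If the first $L$ solutions are regular and $m$ is not good, then fewer than $m$ of them are accepted, and so $T>L$. It remains to prove that $m$ is good with probability $e^{-\Omega(s)}$.

Let $D_t=k_t-\mu_t$. The value $D_{t+1}$ differs from $(1-r)(k_{t+1}-\mu_t)$ by at most $r$. If $t+1$ is good, it follows that

$$|D_{t+1}|\le H+1\qquad\text{and}\qquad D_{t+1}\ge D_t+(k_{t+1}-k_t)-(H+1)/s.\tag{7}$$

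Fix $\eta>0$ so small that $(1-\eta)/((1+\eta)(1-\epsilon/2))\ge1+\epsilon/2$. Fix $A$ so large that a standard exponential variable conditioned on $[0,A]$ has mean greater than $1-\eta$. Put $\lambda=4(1+\eta)H/n=o(1)$ and $w=\lfloor A/\lambda\rfloor=O(H/s)$. Let $G$ take the values $j=0,\dots,w$ with probabilities proportional to $e^{-\lambda j}$. Then $\lambda G$ is bounded and converges in distribution to the conditioned exponential variable. So eventually

$$E(G)\ge(1-\eta)/\lambda\ge(1+\epsilon/2)H/s.$$

Consider a good $t$ with $1\le t<m$. By (6) and (7),

$$\Lambda'(\lambda)\ge\mu_t+\lambda e^{-\lambda}V(0)=\mu_t+(1+\eta-o(1))H\ge k_t+w.$$

By Lemma 1(c), the probabilities of consecutive values of $k_{t+1}-k_t$ in $\{0,\dots,w\}$ have ratio at least $e^{-\lambda}$. Thus $\xi_t:=\min\{k_{t+1}-k_t,w\}$ stochastically dominates $G$, given the past. If $t$ is not good, we set $\xi_t:=w$. By Azuma's inequality,

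$$\sum_{t=1}^{m-1}\xi_t\ge(m-1)(1+\epsilon/4)H/s$$

with probability $1-e^{-\Omega(s)}$. On this event $m$ cannot be good. Otherwise the second part of (7) would give $D_m-D_1\ge(m-1)(\epsilon H/4-1)/s=(5-o(1))H$, contradicting the first part. $\square$

For larger rates, random fluctuations push many bits to the lower border, from where they take a long time to recover. Sudholt and Witt (2016) used this effect to obtain lower bounds for related algorithms.

**Theorem 5** *For every constant $\epsilon\in(0,1)$ and every choice of $\rho\in(0,1]$, we have $T\ge(1-\epsilon)n\ln n$ with probability $1-o(1)$.*

**Proof:** If $r\le1/(3\ln n)$, Theorem 4 with $s=3\ln n$ gives $T>n^{1.2}$ with probability $1-o(1)$. Otherwise, let $m=\lceil(\ln n)/r^2\rceil=O(\log^3n)$. By Lemma 1(b), with probability $1-o(1)$ we have $\Delta_t\le\ln n$ for all $t<2m$. As long as this holds, (4) and Lemma 1(a) give $\alpha_t\ge e^{-O(\log^4n)}$.

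Let $v_t=\sum_ip_i(1-p_i)$ for $p=p^{(t)}$, and consider the three sums

$$|x|,\qquad\sum_i\bar p_i(1-\bar p_i),\qquad\sum_{i:\,p_i\le1/2}x_i.$$

Under $P_p$, their terms are independent and lie in $[0,1]$. Their means are $\mu_t$, $(1-r^2)v_t$ and at most $2v_t$, respectively. Each sum exceeds its mean by more than $n^{0.6}$ with probability at most $e^{-2n^{0.2}}$. Dividing by $\alpha_t$, we see that with probability $1-o(1)$ none of the first $2m$ accepted solutions has such an excess. Assume this from now on.

Then $\mu_t$ and $k_t$ are at most $n/2+o(n)$ for $t\le2m$. Also $v_{t+1}\le(1-r^2)v_t+n^{0.6}+1$, so $v_t\le n^{0.7}$ for $m\le t\le2m$. At time $m$, at most $\mu_m+2v_m\le n/2+o(n)$ bits have $p_i>1/2$. Of the other bits, only $O(mn^{0.7})$ receive a one in any of the next $m$ accepted solutions. Since $(1-r)^m\le1/n$, at least $n/3$ bits have $p_i=1/n$ at time $2m$.

From then on, generate each $x_i$ by testing whether a fresh uniform number from $[0,1]$ is below $p_i$. A bit at the lower border stays zero as long as its numbers are at least $1/n$. For the next $\lceil(1-\epsilon)n\ln n\rceil$ solutions, this happens with probability $\Omega(n^{-1+\epsilon})$, independently for each of these bits. It happens for at least one of them with probability $1-e^{-\Omega(n^\epsilon)}$. $\square$

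### 4.2 Polynomial Upper Bounds

The following theorem is our main result.

**Theorem 6** *For every $\rho\in(0,1]$, the expected optimization time of the 1-ANT on OneMax is at most $O(n\log n)+n\,e^{O(1/r)}$, with absolute implied constants. In particular, $E(T)=O(n\log n+n\,e^{c/(n\rho)})$ for an absolute constant $c$.*

**Proof:** Let $a=\min\{r,1/2\}$ and $Y_t=\max\{I_t-2,0\}$. By (4),

$$Y_0=0,\qquad Y_{t+1}\le(1-r)(Y_t+\Delta_t)\le(1-a)(Y_t+\Delta_t).\tag{8}$$

The waiting times are slightly larger than $e^{Y_t}$, so we need an exponential moment of order greater than 1. Although (5) only covers orders below 1, the factor $1-a$ in (8) leaves enough room. For $j\ge0$, define

$$\lambda_j=(1+a/2)(1-a)^j,\qquad A_j=E\sum_{t<N}\big(e^{\lambda_jY_t}-1\big),\qquad B_j=E\sum_{t<N}\big(e^{\lambda_j\Delta_t}-1\big).$$

Since $Y_t$ and $\Delta_t$ are bounded and $E(N)\le n^3$, these numbers are finite, and $A_j\to0$ as $j\to\infty$. Our aim is to show $A_0\le ne^{O(1/a)}$.

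As $Y_0=0$, replacing $Y_t$ by $Y_{t+1}$ in the definition of $A_j$ does not decrease it. By (8),

$$e^{\lambda_jY_{t+1}}-1\le\big(e^{\lambda_{j+1}Y_t}-1\big)e^{\lambda_{j+1}\Delta_t}+\big(e^{\lambda_{j+1}\Delta_t}-1\big).$$

For $j\ge1$ we have $\lambda_j\le(1-a/2)^j\le e^{-aj/2}$, so (5) applies and gives

$$A_j\le M(\lambda_{j+1})A_{j+1}+B_{j+1}\qquad\text{for all }j\ge0.\tag{9}$$

The function $v\mapsto\ln M(e^{-v})$ is decreasing. It is integrable on $(0,\infty)$, since it has a logarithmic singularity at $0$ and decays exponentially. Therefore

$$W:=\prod_{j\ge1}M(\lambda_j)\le\exp\Big(\frac2a\int_0^\infty\ln M(e^{-v})\,dv\Big)=e^{O(1/a)}.$$

By convexity, $B_j\le(1-a)^{j-1}B_1$ for $j\ge1$. Iterating (9) now yields $A_0\le WB_1/a$.

Next we bound $B_1$. Let $b=1-a/4$, so that $\lambda_1\le b^2$. Since $\Delta_t$ vanishes outside an event of conditional probability $\pi_t$, Hölder's inequality gives

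$$E_t\big(e^{\lambda_1\Delta_t}-1\big)\le E_t\big(e^{b\Delta_t}\big)^{b}\,\pi_t^{1-b}\le M(b)\,\pi_t^{1-b}.$$

With $W^*=WM(b)/a=e^{O(1/a)}$, we arrive at

$$A_0\le E\sum_{t<N}W^*\pi_t^{1-b}.\tag{10}$$

We split this sum at $K=\ln(1+2W^*)=O(1/a)$. If $Y_t>K$, the $t$-th term is at most $W^*\le(e^{\lambda_0Y_t}-1)/2$. These terms contribute at most $A_0/2$. If $Y_t\le K$, Lemma 2(b) gives $\pi_t\ge(z_t/n)e^{-O(1/a)}$, so the term is at most $e^{O(1/a)}\pi_t(n/z_t)^b$. By (2) and (10),

$$\frac{A_0}2\le e^{O(1/a)}\sum_{z=1}^n\Big(\frac nz\Big)^b\le e^{O(1/a)}\cdot\frac{4n}a=n\,e^{O(1/a)}.$$

It remains to add up the waiting times. If $Y_t\le1$, then $1/\alpha_t=O(1)$ by Lemma 1(a), and $\pi_tn/z_t=\Omega(1)$ by Lemma 2(b). By (2), these steps contribute $O(\sum_zn/z)=O(n\log n)$ to $E(T)$. If $Y_t>1$, Lemma 1(a) and the inequality $\sqrt{aY_t}\le e^{aY_t/2}$ give

$$1/\alpha_t=O\big(\sqrt{Y_t}\,e^{Y_t}\big)=O\big(a^{-1/2}(e^{\lambda_0Y_t}-1)\big).$$

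These steps contribute $O(A_0/\sqrt a)=ne^{O(1/a)}$. The claims follow from $1/a\le2/r$ and (1). $\square$

**Corollary 1** *The expected optimization time of the 1-ANT on OneMax is polynomial if and only if $\rho=\Omega(1/(n\log n))$. More precisely, with $c$ as in Theorem 6:*

*(a) If $\rho\ge c/(n\ln\ln n)$, then $E(T)=\Theta(n\log n)$.*

*(b) If $\rho\ge1/n^2$, then $\ln E(T)=\Theta(\log n+1/(n\rho))$.*

*(c) If $\rho\le1/n^2$, then $E(T)\ge2^{\Omega(n)}$.*

**Proof:** The upper bounds follow from Theorem 6, and Theorem 5 gives $E(T)=\Omega(n\log n)$. Let $\delta$ belong to $\epsilon=1/2$ in Theorem 4. If $1/r\ge1/\delta$ and $n$ is large, that theorem with $s=\min\{1/r,\delta n\}$ gives $E(T)\ge e^{\Omega(\min\{1/r,\,n\})}$. Now use (1). $\square$

In the range $\rho=\Omega(n^{-1+\epsilon})$, with a constant $0<\epsilon\le1$, our tools also strengthen the tail bound of Neumann and Witt. By (8), a step from $Y_t\le1$ to $Y_{t+1}>1$ requires $(1-r)\Delta_t>r$, and hence $\Delta_t>2n\rho$. By Lemma 1(b) and $E(N)\le n^3$, such a step occurs before time $N$ with probability $2^{-\Omega(n^\epsilon)}$. Until it occurs, Lemma 2(b) shows that each constructed solution reduces $n-k$ in expectation by a factor $1-\Omega(1/n)$. By Markov's inequality, $T\le n^{1+\epsilon}$ with probability $1-2^{-\Omega(n^\epsilon)}$.

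### 4.3 A Matching Exponential Upper Bound

To match the constant $1/2$ in Theorem 4, we need the terms $g(\ell_i)$ of Lemma 3, which we have discarded so far. At tilt $\theta$ they raise the rate of contraction from $r$ to at least about $(1+e^{-\theta})r$, while the mean of $\Delta_t$ is at most about $(1+e^{-\theta})/2$. So the drift of $I_t$ turns negative just above $1/(2r)$, whatever the tilt is.

**Lemma 7** *For every $\epsilon\in(0,1/2]$ there are $\gamma\in(0,1/2]$ and $r_0>0$ such that the following holds for all $n$ and all $r\le r_0$. If $k_t<n$ and $(1+\epsilon)/(2r)\le I_t\le1/r$, then $E_t\big(e^{\gamma(I_{t+1}-I_t)}\big)\le1$.*

**Proof:** We drop the index $t$. Let $\theta$ be the tilt of $k$, and let $x$ be the next accepted solution. Terms $o(1)$ are deterministic and tend to zero as $r\to0$, uniformly in $n$ and in the state. It suffices to find a random variable $R$ with

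$$I_{t+1}-I\le R,\qquad|R|\le\Delta+3,\qquad E(R)\le-\epsilon/2+o(1).\tag{11}$$

Indeed, $E(e^{\gamma R})\le1+\gamma E(R)+\gamma^2E(R^2e^{|R|/2})$ for $\gamma\le1/2$, and the last expectation is $O(1)$ by Lemma 1(b).

By Lemma 1(c), $P_p(X=j+1)\le e^{-\theta}P_p(X=j)$ for all $j\ge k$. Hence

$$\mathrm{Prob}(|x|-k\ge y)\le e^{-\theta y}\qquad\text{for all }y\ge0.\tag{12}$$

With Lemma 1(b), this gives $E(\Delta)\le\int_0^\infty\min\{e^{-\theta},C(1+u)e^{-u}\}\,du$. The integral is at most $1/4$ if $\theta$ is at least some absolute constant $\theta_0$. In that case $R=\Delta-1/2+2r$ satisfies (11), by (4).

From now on, let $\theta<\theta_0$ and $V=V(\theta)$. Then $V(u)=\Theta(V)$ on $[0,2\theta]$, and $I=\Theta(\theta^2V)$ by (3). Put $\eta=r^{1/4}$, so that $\eta^2I=\Theta(r^{-1/2})$.

*Step 1: the mean of $\Delta$.* We have $\Lambda'((1+\eta)\theta)-k=\Omega(\eta\theta V)=\Omega(\eta I/\theta)$. By (12), the event $|x|>\Lambda'((1+\eta)\theta)$ has probability $e^{-\Omega(\eta I)}=o(1)$. Since $E(\Delta^2)=O(1)$, it contributes $o(1)$ to $E(\Delta)$. Outside this event, the tilt $\theta'$ of $|x|$ is at most $(1+\eta)\theta$, and $I\ge\theta'k-\Lambda(\theta')$ implies $\Delta\le\theta'(|x|-k)$. Also $E(|x|-k)\le1/(e^\theta-1)$ by (12). Using $\theta\le\sinh\theta$, we obtain

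$$E(\Delta)\le\frac\theta{e^\theta-1}+o(1)\le\frac{1+e^{-\theta}}2+o(1).\tag{13}$$

*Step 2: a likely event.* Let $\psi(y)=e^y-1-y$ and $S=\sum_i\psi(\ell_i(\theta))$. Let $\mathcal E$ be the event $S\ge(1-\eta)e^{-\theta}I$. We claim that $\mathrm{Prob}(\mathcal E)=1-o(1)$.

For $y\ge0$ we have $\psi(y)\ge\psi(-y)$ and $e^y\psi(-y)=\sum_{j\ge2}(j-1)y^j/j!\ge\psi(y)$. As $|\ell_i(\theta)|\le\theta$, this gives $\psi(\ell_i(\theta))\ge e^{-\theta}\psi(-\ell_i(\theta))$. Under $Q_\theta$, each $e^{-\ell_i(\theta)}$ has mean $1$, and $\sum_i\ell_i(\theta)$ has mean $I$. So $\sum_i\psi(-\ell_i(\theta))$ has mean $I$, and $S$ has mean at least $e^{-\theta}I$.

Under $Q_\theta$, the terms of $S$ are independent and lie in $[0,\psi(\theta_0)]$. By Chernoff bounds, $\mathcal E$ fails with $Q_\theta$-probability $e^{-\Omega(\eta^2I)}$. By (3) and Lemma 1(a), the distribution of the accepted solution has density at most $C\sqrt{1+I}=O(r^{-1/2})$ with respect to $Q_\theta$. The claim follows.

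*Step 3: the contraction.* We show that, on $\mathcal E$, every $u\ge0$ satisfies

$$(1-r)J(u)-\sum_ig(\ell_i(u))\le(1-r)(I+\Delta)-e^{-\theta}rI+o(1).\tag{14}$$

Recall that $\sup J=I+\Delta$, and let $\theta_1=(1-\eta)\theta$.

First let $u\le\theta_1$. For $v\in[0,\theta]$ we have $J'(v)\ge k-\Lambda'(v)=\Omega((\theta-v)V)$. Hence $J(u)\le J(\theta)-\Omega(\eta^2I)$. This proves (14), because $g\ge0$, $\eta^2I\to\infty$ and $rI\le1$.

Now let $u\ge\theta_1$. The integrand in $\ell_i(u)=\int_0^u(x_i-q_i(v))\,dv$ has constant sign, so $g(\ell_i(u))\ge g(\ell_i(\theta_1))$. On $[0,\theta]$ the integrand varies by a factor of at most $e^{\theta_0}$, so $\ell_i(\theta_1)=(1-O(\eta))\,\ell_i(\theta)$. Taylor's formula gives

$$g(y)=y^2\int_0^1(1-v)\,g''(vy)\,dv,\qquad\psi(y)=y^2\int_0^1(1-v)\,e^{vy}\,dv,$$

where $g''(y)=r(1-r)e^y/(1-r+re^y)^2=(1\pm O(r))\,re^y$ for $|y|\le\theta_0$. Consequently, $g(\ell_i(\theta_1))\ge(1-o(1))\,r\,\psi(\ell_i(\theta))$. On $\mathcal E$, summation gives $\sum_ig(\ell_i(u))\ge e^{-\theta}rI-o(1)$, which proves (14).

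By Lemma 3, (4) and (14), the first two conditions of (11) hold for

$$R=\Delta-(1+e^{-\theta})\,rI\cdot\mathbf 1_{\mathcal E}+o(1).$$

By (13) and Step 2, $E(R)\le(1+e^{-\theta})(1/2-rI)+o(1)\le-\epsilon/2+o(1)$. $\square$

We finish with an exponential drift argument in the manner of Hajek (1982).

**Theorem 8** *For every $\epsilon>0$ there is a $\delta>0$ such that, for all $n\ge3$ and $r\le\delta$,*

$$\mathrm{Prob}\big(T>e^{(1+\epsilon)/(2r)}\big)\le n^3e^{-\delta/r}.$$

**Proof:** It suffices to prove this with $3\epsilon$ in place of $\epsilon$, where $\epsilon\le1/2$. Let $b_j=(1+j\epsilon)/(2r)$, and let $\gamma$ be as in Lemma 7. Let $N'$ be the minimum of $N$ and the first $t$ with $I_t>b_2$. Then $E(N')\le n^3$.

Let $t<N'$. If $I_t\ge b_1$, then $E_t(e^{\gamma I_{t+1}})\le e^{\gamma I_t}$ by Lemma 7. Otherwise $E_t(e^{\gamma I_{t+1}})=O(e^{\gamma b_1})$ by (4) and (5). Since $I_t$ is bounded, optional stopping gives $E(e^{\gamma I_{N'}})=O(n^3e^{\gamma b_1})$. By Markov's inequality,

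$$\mathrm{Prob}(N'<N)\le\mathrm{Prob}(I_{N'}>b_2)=O\big(n^3e^{-\gamma\epsilon/(2r)}\big).$$

By Lemma 1(a), the expected number of solutions constructed up to the $N'$-th acceptance is $O(n^3\sqrt{1+b_2}\,e^{b_2})$. This number exceeds $e^{b_3}$ with probability $O(n^3r^{-1/2}e^{-\epsilon/(2r)})$. If $\delta$ is small enough, the two failure probabilities sum to at most $n^3e^{-\delta/r}$. $\square$

**Corollary 2** *If $\rho=o(1/(n\log n))$ and $\rho=\omega(1/n^2)$, the optimization time of the 1-ANT on OneMax is $e^{(1\pm o(1))/(4n\rho)}$ with probability $1-o(1)$.*

**Proof:** By (1), $1/r=(1+o(1))/(2n\rho)$, which is $\omega(\log n)$ and $o(n)$. Theorem 4 with $s=1/r$ and Theorem 8 show that $2r\ln T$ converges to $1$ in probability. $\square$

## Conclusions

The expected optimization time of the 1-ANT on OneMax is polynomial exactly when $\rho=\Omega(1/(n\log n))$. It has the same order as that of the (1+1) EA as soon as $\rho\ge c/(n\ln\ln n)$. Below the threshold, and for $\rho=\omega(1/n^2)$, the logarithm of the optimization time is asymptotic in probability to $1/(4n\rho)$. All upper bounds rest on the fact that a pheromone update contracts the Chernoff exponent of the acceptance probability.

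Some finer questions remain open. We have not shown that the factor $n$ in front of the exponential term of Theorem 6 is necessary. Corollary 2 describes typical runs, and the constant in the exponent of $E(T)$ may be larger. We have also not determined the constant in the exponent for $\rho=O(1/n^2)$.

## A Appendix

### Tails of Sums of Poisson Trials

Let $X$ be a sum of $n$ independent trials with success probabilities in $(0,1)$, with mean $\nu$ and variance $\sigma^2$. We rely on the following known facts.

1. The sequence $\mathrm{Prob}(X=j)$ is log-concave, and hence unimodal (Newton's inequalities; see Tang and Tang, 2019).
2. Every mode is $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$ (Darroch, 1964).
3. A median is $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$, so $\mathrm{Prob}(X\ge\lfloor\nu\rfloor)\ge1/2$ (Jogdeo and Samuels, 1968).
4. $\mathrm{Prob}(X=j)\le1/(2\sigma)$ for all $j$ (Baillon, Cominetti and Vaisman, 2016).

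By Chebyshev's inequality, the at most $4\sigma+1$ integers within distance $2\sigma$ of $\nu$ carry probability at least $3/4$. With Facts 2 and 4, this gives

$$\mathrm{Prob}(X=\nu)=\Theta\big(1/\sqrt{1+\sigma^2}\big)\qquad\text{if }\nu\text{ is an integer.}\tag{15}$$

**Proof of Lemma 1:** (a) The upper bound is Chernoff's inequality. The lower bound follows from Fact 3 if $k\le\mu$, and from $P_p(X=n)=e^{-I}$ if $k=n$. Otherwise, let $\theta$ be the tilt of $k$, let $\sigma^2=V(\theta)$, and let $h=\min\{\theta,1\}$.

By Fact 3 and Chebyshev's inequality, $Q_\theta(k\le X\le k+2\sigma)\ge1/4$. By Facts 1 and 2, $Q_\theta(X=j)$ is non-increasing for $j\ge k$. The interval $[k,k+2\sigma]$ contains at most $2\sigma+1$ integers, and $[k,k+1/\theta]$ contains at least $1/h$. Hence, by (3),

$$P_p(X\ge k)\ge e^{-I-1}\,Q_\theta(k\le X\le k+1/\theta)\ge\frac{e^{-I-1}}{4(1+2h\sigma)}.$$

The claim follows since $I\ge\int_{\theta-h}^\theta vV(v)\,dv\ge h^2\sigma^2/(2e)$.

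(b) We may assume that $u>0$ and that some $j\le n$ satisfies $y:=I(p,j)-I\ge u$. Take the least such integer $j$. Then $j>k$, and the probability in question is $P_p(X\ge j)/P_p(X\ge k)$. As $(1+y)e^{-y}$ is decreasing, it suffices to bound this ratio by $O(\sqrt{1+y}\,e^{-y})$. If $k\le\mu$, it is at most $2e^{-y}$ by (a) and Fact 3. Otherwise, let $\theta$ be the tilt of $k$. By (3) and (15),

$$P_p(X=k)=\Theta\big(e^{-I}/\sqrt{1+V(\theta)}\big).\tag{16}$$

*Case 1: $j\ge\Lambda'(\theta+1)$.* Then $I(p,j)\ge(\theta+1)\Lambda'(\theta+1)-\Lambda(\theta+1)=\int_0^{\theta+1}vV(v)\,dv$. By (3), it follows that $y\ge V(\theta)/(2e)$. The claim now follows from (16) and $P_p(X\ge j)\le e^{-I-y}$.

*Case 2: $j<\Lambda'(\theta+1)$.* Then $j<n$, and the tilt $\theta'$ of $j$ lies in $(\theta,\theta+1)$. Hence $V(\theta')\ge V(\theta)/e$. Log-concavity gives $P_p(X=j+i)/P_p(X=j)\le P_p(X=k+i)/P_p(X=k)$ for all $i\ge0$. Summing over $i$ and applying (16) to both $k$ and $j$, we obtain

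$$\frac{P_p(X\ge j)}{P_p(X\ge k)}\le\frac{P_p(X=j)}{P_p(X=k)}=O(e^{-y}).$$

(c) The ratio in question equals $e^{-u}\,Q_u(X=j+1)/Q_u(X=j)$, and $X$ has mean $\Lambda'(u)$ under $Q_u$. Both assertions follow from Facts 1 and 2. $\square$
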